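# OPTIMAL AND ADAPTIVE REGRET FOR MULTI-INDEX BANDITS UNDER GENERAL SHAPE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a multi-index bandit, the mean reward of each arm is an unknown function of $r$ unknown projections of the context. Given a subspace-estimation oracle and a known orientation, optimal regret rates are available for two shape constraints: $T^{(r+1)/(r+2)}$ for coordinate-wise monotonicity and $T^{2/3}$ for entire monotonicity. We determine the regret exponent for *every* constraint given by finitely many sign conditions on iterated directional derivatives. It equals $(\rho+1)/(\rho+2)$, where the *shape dimension* $\rho$ is the largest value among finitely many linear programs. The upper bound needs no oracle, no orientation and no continuity. For sign conditions on mixed differences, $\rho$ is the fractional cover number of the hypergraph of signed interactions. In particular, signing all interactions of order at most $s$ gives minimax regret $\widetilde\Theta(T^{(r+s)/(r+2s)})$.

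We then show that the learner need not know where in this hierarchy the rewards lie. Given a subspace oracle, one algorithm attains the optimal exponent simultaneously for every order $s$, every sign pattern and every orientation. It runs short pilot bandits on randomly chosen regions, and deploys a richer model only after the pilots show that deployment pays for itself. Our results are statistical: the algorithms do not run in polynomial time.

## 1 INTRODUCTION

Nonparametric contextual bandits avoid committing to a parametric reward model, but their regret approaches linear as the dimension grows (Rigollet & Zeevi, 2010). Index models reduce the dimension by letting rewards depend on a few projections of the context. Kang et al. (2025), Ma & Cai (2025) and Dey et al. (2026) study a single projection.

Our starting point is Anonymous (2026), which treats $r$ projections. That paper shows that the shape of the reward function can matter as much as $r$. If all first-order increments are nonnegative (*coordinate-wise monotonicity*, CM), the regret exponent is $(r+1)/(r+2)$. If all mixed increments are nonnegative (*entire monotonicity*, EM; Fang et al., 2021), it is $2/3$. With an unknown projection, both upper bounds assume Lipschitz rewards, known anchor coordinates and a subspace-estimation oracle.

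These two classes are far apart. A modeler may know that some pairs of factors are complements, that others are substitutes, or that returns diminish. Such knowledge is more than CM and different from EM, which fixes $2^r-1$ signs. Moreover, the learner has to pick the class in advance. A CM algorithm forfeits the EM guarantee, while an EM algorithm can suffer nearly linear regret on CM rewards (Anonymous, 2026, Appendix E.3). We therefore ask:

> *How much is a given shape constraint worth in a multi-index bandit, and must the learner know that it holds?*

Entropy bounds for shape-constrained classes have largely been obtained one class at a time, for example for convex functions (Bronshtein, 1976), monotone functions (Gao & Wellner, 2007) and distribution functions (Blei et al., 2007). Regression rates alone would not answer our question. The squared-error rate for CM is $n^{-1/r}$ up to logarithms (Han et al., 2019). The usual reduction from bandits to regression turns this into $T^{1-1/(2r)}$, which is suboptimal for $r>2$. We work instead with approximation in $L_1$.

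Known results suggest a negative answer to the second half of the question. Adaptation to unknown smoothness is impossible in general under a margin condition (Gur et al., 2022). Model selection (Foster et al., 2019) has an unavoidable price for general nested policy classes (Marinov & Zimmert, 2021). We impose no margin condition, and we identify a locality property that avoids the second obstruction.

### 1.1 Our contributions

**A regret exponent for every shape.** We assign a dimension $\rho$ to any finite family of sign conditions on directional derivatives. The algorithm `S-MIB` is told nothing about the shape except $\rho$, and has regret $\widetilde O(KT^{(\rho+1)/(\rho+2)}+\sqrt{KdT})$ with $K$ arms and $d$-dimensional contexts (Theorem 3.2). The projection need not even be identifiable.

**Matching lower bound.** The horizon exponent is optimal for every such family, even when the projection is known (Theorem 3.3). No nondegeneracy assumption is made on the constraints. It follows that a dimension-free exponent requires either constraints of order proportional to $r$ or derivatives that vanish identically.

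**Adaptation to an unknown shape.** The algorithm `A-MIB` uses a subspace oracle but receives no information about the shape. It is optimal for CM, for EM, for every order in between with arbitrary signs, and for convex rewards (Theorem 4.2 and Corollary 4.3). The proof rests on a model selection theorem for policy classes that factor over a partition (Theorem 4.1).

**Origins of the methods.** Our approximation argument builds on hyperbolic cross approximation. For periodic classes with several bounded coordinate derivatives, approximation rates given by linear programs are classical (Dũng et al., 2018). We also need oblique directions, implied equalities and a local count of parameters. Running Exp4.P on an empirical net is due to Beygelzimer et al. (2011). Testing a product class on sampled components comes from active testing (Balcan et al., 2012; Blum & Hu, 2018), and our decreasing pilot lengths follow Levin's work investment strategy (see Goldreich, 2017).

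## 2 PROBLEM FORMULATION AND PRELIMINARIES

Let $Q=[0,1]^r$, $\Omega=(-1,2)^r$, $d\ge r$ and $2\le K\le T$, with $T\ge3$. The vectors $(X_t,Y_{t,1},\dots,Y_{t,K})\in\mathbb R^d\times[0,1]^K$ are i.i.d. The learner sees $X_t$, picks $a_t$ and receives $Y_{t,a_t}$. The model and the regret are

$$Z_t=LX_t+z_0,\qquad \mathbb E[Y_{t,a}\mid X_t]=g_a(Z_t),\qquad R_T=\sum_{t=1}^T\Big\{\max_a g_a(Z_t)-g_{a_t}(Z_t)\Big\}.$$

The matrix $L\in\mathbb R^{r\times d}$, the offset $z_0$, the functions $g_a$ and the context law are unknown. Our only standing assumption on the contexts is that $Z_t$ lies in $Q$ and has a density bounded above by a constant $M\ge1$.

**Shapes.** A *constraint* $w$ consists of a sign and nonzero vectors $v_1,\dots,v_l\in\mathbb R^r$, with $l\ge1$ and repetitions allowed. We call $l$ its order and write $\partial_w=\pm\partial_{v_1}\cdots\partial_{v_l}$. A *shape* $\mathcal S$ is a finite set of constraints. It defines the class

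$$\mathcal F(\mathcal S)=\{g:\Omega\to[0,1]\text{ Borel}:\ \partial_wg\ge0\text{ as a distribution for all }w\in\mathcal S\}.$$

An instance *has shape* $\mathcal S$ if every $g_a$ belongs to $\mathcal F(\mathcal S)$. A constraint $w\in\mathcal S$ is *rigid* if $\partial_wg=0$ for all $g\in\mathcal F(\mathcal S)$. For example, imposing both signs on a derivative gives two rigid constraints.

We impose the constraints on a neighborhood of $Q$ to exclude boundary effects. For signs of mixed differences this loses nothing, since clamping each coordinate extends a function from $Q$ to $\Omega$ and preserves those signs.

**Shape dimension.** Let $\mathcal V$ consist of the standard basis and all vectors occurring in $\mathcal S$. For $j\in[0,\infty)^{\mathcal V}$, put $j(w)=j_{v_1}+\dots+j_{v_l}$. Call $w$ *active* at $j$ if $j_{v_i}>0$ for every $i$. Call $j$ *feasible* if every active constraint is non-rigid and has $j(w)\le1$. Define

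$$b(j)=\min_{\text{bases }B\subseteq\mathcal V}\ \sum_{v\in B}j_v,\qquad \rho(\mathcal S)=\sup_{j\text{ feasible}}b(j).\tag{1}$$

To interpret (1), consider a bump of height $\epsilon$ that has width $\epsilon^{j_v}$ in direction $v$, and is constant along $v$ if $j_v=0$. Feasibility says that its constrained derivatives stay bounded and its rigid ones vanish. About $\epsilon^{-b(j)}$ such bumps fit in $Q$.

Restricting the support of $j$ writes the feasible set as a finite union of rational polyhedra. Maximizing $b$ on each is a linear program. Hence $\rho(\mathcal S)$ is either infinite, or rational and attained.

**Locality.** For $\rho\in(0,\infty)$ and $\tau\ge0$, we call $\mathcal S$ *$(\rho,\tau)$-local* if

$$b(j\vee\tau)\le\rho\quad\text{for all feasible }j,\tag{2}$$

where $\vee$ is the coordinate-wise maximum. For $\tau=0$ this just says $\rho\ge\rho(\mathcal S)$. Taking $j=0$ shows that (2) implies $r\tau\le\rho$.

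**Notation.** A policy $\pi$ maps contexts to arms, possibly at random, and $V(\pi)$ is its mean reward. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$. Unless stated otherwise, these powers and the constants $c,C$ may depend on $r,\mathcal S,\rho,\tau,M$, but not on $K,d,T$.

## 3 MULTI-INDEX BANDITS WITH A KNOWN SHAPE DIMENSION

### 3.1 Algorithm S-MIB

For $1\le D\le T$, let $\mathcal H(D)$ be the class of policies

$$x\mapsto\arg\max_{a\in[K]}\ \sum_{i=1}^D p_{a,i}(A(x))\,\mathbf 1\{A(x)\in R_i\},$$

with ties broken by index. Here $A:\mathbb R^d\to\mathbb R^r$ is any affine map, the $R_i$ are any half-open parallelepipeds, and the $p_{a,i}$ are any polynomials of degree at most $\lceil\log T\rceil$. This class makes no reference to a shape. By Lemma B.1, it produces at most $e^{h(D)}$ action patterns on any $2T$ contexts, where

$$h(D)=C_r(d+KD)\log^{r+1}T.$$

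A *net* of a policy class on a sample contains one policy for each action pattern on that sample. We write `EXP` for the anytime version of Exp4.P described in Fact A.1.

> **Algorithm 1** `S-MIB`
>
> **Input:** $T,K,r,\rho$. Set $D=\lceil T^{\rho/(\rho+2)}\rceil$.
>
> 1. **Net.** Play arm 1 for $n_0=\min\{T,\lceil\sqrt{h(D)T}\rceil\}$ rounds. Form a net of $\mathcal H(D)$ on the observed contexts.
> 2. **Learn.** Run `EXP` for the remaining rounds, with the net and the uniform policy as experts.

### 3.2 Regret upper bound

The following proposition is the only place where the upper bounds use the shape. Its local count, for $\tau>0$, is needed in Section 4.

**Proposition 3.1 (Approximation).** *Let $\mathcal S$ be $(\rho,\tau)$-local, $m=|\mathcal V|$ and $0<\epsilon\le1/2$. There is a finite family $\mathcal R$ of half-open parallelepipeds meeting $Q$ with the following properties.*

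*(i) Every $g\in\mathcal F(\mathcal S)$ has an approximant $\tilde g=\sum_{R\in\mathcal R}p_R\mathbf 1_R$, with $\deg p_R<\lceil r/\rho\rceil$, such that $\|g-\tilde g\|_{L_1(Q)}\le C\epsilon\log^m(1/\epsilon)$.*

*(ii) Every ball of radius $\epsilon^\tau$ meets at most $C\epsilon^{-\rho+r\tau}\log^m(1/\epsilon)$ members of $\mathcal R$.*

**Theorem 3.2 (`S-MIB` regret).** *Let $0<\rho<\infty$ and $\rho(\mathcal S)\le\rho$. On every instance of shape $\mathcal S$, Algorithm 1 satisfies*

$$\mathbb E[R_T]\le\widetilde O\Big(KT^{\frac{\rho+1}{\rho+2}}+\sqrt{KdT}\Big).$$

The proofs are in Appendices B.1 and B.2. The ambient dimension enters only through the lower-order term.

### 3.3 Lower bound

**Theorem 3.3 (Minimax lower bound).** *Let $\mathcal S$ be any shape and let $j$ be feasible with $b=b(j)>0$. For all sufficiently large $T$ and every learner, some instance of shape $\mathcal S$ has*

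$$\mathbb E[R_T]\ge c\,T^{\frac{b+1}{b+2}},$$

*where $c>0$ depends on $\mathcal S$ and $j$. The instance has known $L$, uniform $Z_t$, smooth mean rewards and Bernoulli observations. Consequently, for fixed $K,d$ and $0<\rho(\mathcal S)<\infty$, the minimax regret is*

$$\widetilde\Theta\Big(T^{\frac{\rho(\mathcal S)+1}{\rho(\mathcal S)+2}}\Big).$$

**Construction.** We find a polynomial baseline that satisfies all non-rigid constraints strictly. One arm adds bumps with hidden signs to this baseline. The bumps are aligned with a basis attaining $b(j)$, and the exchange property of bases controls their derivatives in every other direction. Appendix B.3 gives the proof.

**Remark 3.4 (Extreme cases).** If $\rho(\mathcal S)=\infty$, Theorem 3.3 excludes every exponent below one. If $\rho(\mathcal S)=0$, Theorem 3.2 gives every exponent above $1/2$, and constant rewards already force regret of order $\sqrt T$. The exponent is thus determined for all shapes.

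### 3.4 Consequences

Write $\partial_S=\prod_{i\in S}\partial_i$. Let $\Sigma$ be a family of nonempty subsets of $[r]$ that contains the singletons and is closed under taking nonempty subsets.

**Corollary 3.5 (Signed interactions).** *Prescribe one sign for $\partial_Sg$ for each $S\in\Sigma$. Whatever the signs, the shape dimension is the fractional cover number*

$$\rho=\min\Big\{\sum_{S\in\Sigma}\lambda_S:\ \lambda\ge0,\ \sum_{S\ni i}\lambda_S\ge1\text{ for all }i\in[r]\Big\}.$$

*Proof.* The polynomial $\sum_{S\in\Sigma}\pm\prod_{i\in S}z_i$, with the prescribed signs, satisfies all constraints strictly near the origin. After dilation and normalization it lies in the class, so no constraint is rigid. Since $\Sigma$ is closed under subsets, $j$ is feasible exactly when $\sum_{i\in S}j_i\le1$ for all $S\in\Sigma$. Also $b(j)=\sum_ij_i$. Apply linear programming duality. □

We speak of a *shape of order $s$* when $\Sigma$ consists of all nonempty sets of size at most $s$, where $1\le s\le r$. With positive signs these are the fully $s$-increasing functions (Ressel, 2021). Averaging the feasibility inequalities gives $b(j)\le r/s$, with equality at $j\equiv1/s$.

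| Shape | $\rho$ | Regret exponent |
|---|---|---|
| CM (order 1) | $r$ | $(r+1)/(r+2)$ |
| Monotone and sub- or supermodular (order 2) | $r/2$ | $(r+2)/(r+4)$ |
| Order $s$, any signs | $r/s$ | $(r+s)/(r+2s)$ |
| EM (order $r$) | $1$ | $2/3$ |
| Sums of $r$ monotone single-index functions | $1$ | $2/3$ |
| Convex or concave in each coordinate | $r/2$ | $(r+2)/(r+4)$ |
| Totally concave: $\partial^\beta g\le0$ whenever $\max_i\beta_i=2$ | $1/2$ | $3/5$ |

The last three rows follow directly from (1). For sums, the equalities $\partial_i\partial_lg=0$, $i\ne l$, allow only one positive $j_i$, and monotonicity bounds it by one. In the other two rows, feasibility means $\max_ij_i\le1/2$ and $\sum_ij_i\le1/2$ respectively. Jointly convex functions also have exponent $(r+2)/(r+4)$; see the end of Appendix B.3.

**Remark 3.6 (The price of a dimension-free exponent).** If no constraint is rigid and all have order at most $s$, then $j\equiv1/s$ is feasible, so $\rho(\mathcal S)\ge r/s$. This holds for any choice of directions. In Corollary 3.5, the exponent $2/3$ therefore requires all $2^r-1$ interactions to be signed.

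## 4 MULTI-INDEX BANDITS WITH AN UNKNOWN SHAPE

### 4.1 Model selection by pilots

Learning a rich model everywhere is too expensive when a simple model suffices. If the rich model splits into many regions, however, its benefit can be measured on a few of them.

A *model with parameters $(N,h)$* consists of a partition of the context space into at most $N$ cells and a class $\mathcal H$ of deterministic policies. We require $h\ge\log T$, and that $\mathcal H$ has at most $e^h$ action patterns on any $2T$ contexts. The *product class* of the model contains every policy that agrees on each cell with some member of $\mathcal H$.

Algorithm 2 tries to improve an incumbent policy $\pi_0$ using one model. A few long pilots detect small gains that are widespread. Many short pilots detect large gains that are rare.

> **Algorithm 2** One pilot stage
>
> **Input:** incumbent $\pi_0$, a model with parameters $(N,h)$, block length $n$. With $C_0$ from Fact A.1, set $H=C_0Kh$, $\delta=\sqrt{8HN/n}$ and $\Lambda=\lceil16\log T\rceil$. Each step lasts $n$ rounds.
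>
> 1. **Experts.** Play $\pi_0$. Let $\mathcal E$ consist of a net of $\mathcal H$ on these contexts, $\pi_0$, and the uniform policy.
> 2. **Sites.** Play $\pi_0$. For each integer $1\le k\le1/\delta$, let $c_k$ be the cell of the $k$-th context, and put $t_k=\lceil H/(k\delta)^2\rceil$.
> 3. **Pilots.** For each cell occurring among the $c_k$, take the first such $k$. During the first $2t_k$ visits to that cell, alternate between its own copy of `EXP`$(\mathcal E)$ and $\pi_0$. Otherwise play $\pi_0$. A site $k$, repeated or not, *succeeds* if $c_k$ is visited at least $2t_k$ times and, over its first $2t_k$ visits, the average reward of `EXP` exceeds that of $\pi_0$ by at least $3k\delta$.
> 4. **Rollout.** If fewer than $\Lambda$ sites succeed, play and return $\pi_0$. Otherwise run a fresh copy of `EXP`$(\mathcal E)$ in every cell. Return the policy that, in each cell, averages the policies used there (or equals $\pi_0$ if the cell was not visited).

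Given $I$ models, the *master algorithm* starts from any incumbent and proceeds in epochs $n=1,2,4,\dots$ while $n\le T/(8I)$. In each epoch it runs one stage per model, replacing the incumbent after each stage. It plays the final incumbent in the remaining rounds.

**Theorem 4.1 (Model selection for product classes).** *Let contexts and reward vectors in $[0,1]^K$ be i.i.d. from any law. For every model $i$ and every $\pi$ in its product class, the master algorithm satisfies*

$$TV(\pi)-\mathbb E\sum_{t=1}^TY_{t,a_t}\le C\log T\,\sqrt{IKT}\,\Big(\sqrt{N_ih_i}+\max_{l\le I}\sqrt{h_l/N_l}\Big),$$

*where $C$ is an absolute constant.*

The first term is, up to the factor $\sqrt I\log T$, the usual regret for model $i$ alone. The second shows that including another model costs only its own usual regret *divided by its number of cells*. The proof is in Appendix C.1.

### 4.2 An adaptive algorithm: A-MIB

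To form cells, the learner needs a coarse estimate of the index subspace. We use the mean-square oracle of Anonymous (2026), but no anchor coordinates.

**Assumption 1 (Subspace oracle).** $\|X_t\|\le1$ and $\|L\|_{\rm op}\le C_L$. From $n\ge n_{\min}$ rounds of uniform play, an available estimator returns $\widehat U\in\mathbb R^{r\times d}$ with orthonormal rows such that $\mathbb E\|\widehat U^\top\widehat U-P_L\|_{\rm op}^2\le C_{\rm sub}/n$. Here $P_L$ projects onto the row space of $L$.

> **Algorithm 3** `A-MIB`
>
> **Input:** $T,K,r$ and the subspace estimator.
>
> 1. **Subspace.** Play uniformly for $\lceil T^{2/3}\rceil$ rounds and compute $\widehat U$.
> 2. **Models.** For each $\sigma\in\{1,\frac12,\frac14,\dots\}$ with $\sigma\ge T^{-1/(3r)}$, partition the unit ball according to the grid cube of side $\sigma$ containing $\widehat Ux$. Use $N=(3/\sigma)^r$ and the class $\mathcal H(D)$ with $D=\lceil T^{1/3}\sigma^{-r}\rceil$.
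> 3. **Select.** Run the master algorithm on these models for the remaining rounds.

**Theorem 4.2 (`A-MIB` regret).** *Let $r\ge2$ and let Assumption 1 hold. Suppose the instance has a shape that is $(\rho,\frac{\rho-1}{3r})$-local for some $\rho\ge1$. Then*

$$\mathbb E[R_T]\le\widetilde O\Big(KT^{\frac{\rho+1}{\rho+2}}+\big(\sqrt{Kd}+C_{\rm sub}\big)T^{2/3}\Big).$$

*The hidden constants may also depend on $C_L$ and $n_{\min}$.*

The proof is in Appendix C.2.

**Corollary 4.3 (Simultaneous optimality).** *Let $r\ge2$, let Assumption 1 hold, and fix $K,d$ and the oracle constants. For every $s\in[r]$ and every shape of order $s$, `A-MIB` has regret $\widetilde O(T^{(r+s)/(r+2s)})$. It also attains the optimal exponent for convex rewards, for concave rewards, and for every shape of dimension one.*

*Proof.* For order $s$, take $\rho=r/s$ and $\tau=(\rho-1)/(3r)$. A vector $j$ is feasible exactly when its $s$ largest entries sum to at most one. If at least $s$ entries exceed $\tau$, then $j\vee\tau$ has the same $s$ largest entries, so it is feasible and $b(j\vee\tau)\le\rho$. Otherwise the entries exceeding $\tau$ sum to at most one, so $b(j\vee\tau)\le1+r\tau\le\rho$.

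For convexity or concavity in each coordinate, $\rho=r/2$ and $\tau\le1/2$, so $j\vee\tau$ is feasible whenever $j$ is. For dimension one, $\tau=0$. □

**Remark 4.4 (All other shapes).** We always have $b(j\vee\tau)\le b(j)+r\tau$. If $1\le\rho(\mathcal S)<\infty$, Theorem 4.2 therefore applies with $\rho=(3\rho(\mathcal S)-1)/2$. If $\rho(\mathcal S)<1$, it applies with $\rho=1$. Thus `A-MIB` has sublinear regret for every shape of finite dimension.

**Remark 4.5 (Sub-Gaussian noise).** Clipping sub-Gaussian observations at level $O(\sqrt{\log T})$ changes every policy value by at most $1/T$. The learning steps only compare policy values, so both upper bounds extend to such noise with an extra logarithmic factor.

## 5 CONCLUSION AND FUTURE WORK

The regret exponent of a multi-index bandit under sign constraints is determined by one number, the shape dimension. Attaining it requires no subspace oracle. With such an oracle, the whole hierarchy from CM to EM can be learned optimally without knowing the order, the signs or the orientation.

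Three questions remain. We have not optimized the dependence on $K$. Our nets are exponentially large, and we do not know which shapes admit efficient optimal algorithms. Finally, we do not know whether optimal adaptation is possible without Assumption 1, or for shapes that fail the locality condition.

## A STANDARD TOOLS

We make the usual measurability assumptions on abstract policy classes. They hold for the semialgebraic classes $\mathcal H(D)$.

**Fact A.1 (Learning with experts).** *Consider i.i.d. rounds and a set $\mathcal E$ of at most $e^h+2$ policies, including the uniform one, where $h\ge\log T$. There are an algorithm `EXP` and an absolute constant $C_0\ge4$ such that the following holds with $H=C_0Kh$. With probability at least $1-T^{-4}$, for every $t\le T$, both the average reward and the average value of the policies used in the first $t$ rounds are within $\sqrt{H/t}$ of $\max_{\pi\in\mathcal E}V(\pi)$. The same deviation bound holds between the average reward of a fixed policy and its value.*

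Indeed, Theorem 2 of Beygelzimer et al. (2011) bounds the $n$-round regret of Exp4.P by $6\sqrt{Kn\log(|\mathcal E|/\eta)}$ with probability $1-\eta$, for arbitrary rewards in $[0,1]$. Restart it on doubling blocks, playing uniformly on blocks for which this bound is trivial. A prefix of a block is covered by setting the later rewards to zero. Every policy used is a mixture of experts, so its value is at most the best expert's. The Azuma–Hoeffding inequality and a union bound over $t$ give the statement.

**Fact A.2 (Empirical nets; Blumer et al., 1989).** *Let a class have at most $e^h$ action patterns on any $2n$ contexts, with $h\ge\log T$, and fix a member $\pi$. With probability at least $1-T^{-4}$, every member that agrees with $\pi$ on $n$ i.i.d. contexts disagrees with it on a fresh context with probability at most $Ch/n$.*

**Fact A.3 (Warren's bound; see Goldberg & Jerrum, 1995).** *A family of $q$ real polynomials of degree at most $k\ge1$ in $W$ variables has at most $(8ekq)^W$ sign patterns in $\{-,0,+\}^q$.*

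**Fact A.4 (Bramble & Hilbert, 1970).** *For smooth $f$ on $Q$ and $k\ge1$,*
$$\inf_{\deg p<k}\|f-p\|_{L_1(Q)}\le C_{r,k}\sum_{|\beta|=k}\|\partial^\beta f\|_{L_1(Q)}.$$

## B DETAILS FOR A KNOWN SHAPE DIMENSION

### B.1 Proof of Proposition 3.1

Put $J=\log_2(1/\epsilon)$, $k=\lceil r/\rho\rceil$, $Q_1=[-\frac13,\frac43]^r$ and $Q_2=[-\frac23,\frac53]^r$. Let $k_0$ be the largest order of a constraint. Fix $g\in\mathcal F(\mathcal S)$ and extend it by zero outside $\Omega$.

**Signs give mass bounds.** On $\Omega$, each $\partial_wg$ is a nonnegative distribution, hence a measure. Take a nonnegative $\zeta\in C_c^\infty(\Omega)$ equal to one on $Q_2$. Then

$$(\partial_wg)(Q_2)\le\Big|\int g\,\partial_w\zeta\Big|\le C.\tag{3}$$

**A decomposition along all directions.** Choose $\phi\in C_c^\infty(-\eta,\eta)$ with integral one and vanishing moments of orders $1,\dots,k_0$. Here $\eta>0$ satisfies $\eta\sum_{v\in\mathcal V}\|v\|<1/3$. Set $\psi(t)=\phi(t)-\frac12\phi(t/2)$, $\psi_0=\phi$, and $\psi_n(t)=2^n\psi(2^nt)$ for $n\ge1$. Define

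$$P_{v,n}g(z)=\int\psi_n(t)\,g(z-tv)\,dt,\qquad g_j=\prod_{v\in\mathcal V}P_{v,j_v}\,g\quad(j\in\mathbb N_0^{\mathcal V}).$$

The operators commute, and each $g_j$ is smooth because $\mathcal V$ spans $\mathbb R^r$. Since $\sum_{i\le n}\psi_i=2^n\phi(2^n\cdot)$, the sums $\sum_{|j|_\infty\le n}g_j$ converge to $g$ in $L_1(Q)$.

We use two properties of these operators. First, $\partial_v^lP_{v,n}$ is $2^{nl}$ times a convolution of bounded total variation. Second, for $n\ge1$ and $l\le k_0$,

$$P_{v,n}=2^{-nl}\,\partial_v^l\,\widetilde P_{v,n},\tag{4}$$

where $\widetilde P_{v,n}$ has the same form as $P_{v,n}$ with $\psi$ replaced by its $l$-fold antiderivative. That antiderivative is compactly supported because the moments of $\psi$ up to order $k_0$ vanish.

Let $w$ be active at $j$, and write $\partial^\beta=\prod_v\partial_v^{\beta_v}$ for $\beta\in\mathbb N_0^{\mathcal V}$. Applying (4) to each vector of $w$, with its multiplicity, gives

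$$\partial^\beta g_j=2^{\beta\cdot j-j(w)}\,\nu*\partial_wg\quad\text{on }Q_1.$$

Here $\nu$ is a signed measure supported in $[-\frac13,\frac13]^r$ with total variation at most $C_\beta$. If some active constraint is rigid, then $g_j=0$ on $Q_1$, and we discard $j$. For every other $j$, let $\alpha=\alpha(j)$ be the largest $j(w)$ over active constraints, or zero if there is none. By (3), or by boundedness of $g$ when $\alpha=0$,

$$\|\partial^\beta g_j\|_{L_1(Q_1)}\le C_\beta\,2^{\beta\cdot j-\alpha}.\tag{5}$$

**Choosing a basis.** For each remaining $j$ there is a basis $B\subseteq\mathcal V$ with

$$\sum_{v\in B}\max\{j_v,\tau\alpha\}\le\rho\alpha.\tag{6}$$

If $\alpha>0$, apply (2) to the feasible vector $j/\alpha$. If $\alpha=0$, no constraint is active, so every multiple of $j$ is feasible. Then (2) forces $b(j)=0$, which gives (6).

**Truncation.** We claim that

$$\|g_j\|_{L_1(Q)}\le C2^{-c|j|_\infty},\qquad c=\min\{1/2,\,1/(2\rho)\}.\tag{7}$$

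If $\rho\alpha\ge|j|_\infty/2$, this follows from (5). Otherwise (6) gives $j_u<|j|_\infty/2$ for all $u\in B$. Pick $v$ with $j_v=|j|_\infty\ge1$, so that $v\notin B$. Apply (4) with $l=1$ and expand $\partial_v$ as a linear combination of the $\partial_u$, $u\in B$. Letting each $\partial_u$ act on $P_{u,j_u}$ gives $\|g_j\|_\infty\le C2^{-|j|_\infty/2}$. This proves (7).

By (7), the terms with $|j|_\infty>2J/c$ have total norm $O(\epsilon)$. There are $O(J^m)$ other terms. By (5), each one with $\alpha>J$ can be dropped at cost $O(\epsilon)$.

**Piecewise polynomial approximation.** Consider a remaining term, so that $\alpha\le J$. Tile $\mathbb R^r$ by half-open parallelepipeds with edges $\ell_vv$, $v\in B$, where

$$\ell_v=\eta\,2^{-j_v-(J-\alpha)/k}.$$

The tiles meeting $Q$ lie in $Q_1$. Apply Fact A.4 on each of them after an affine change of variables. By (5), the total error is at most

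$$C\sum_{\beta\in\mathbb N_0^B,\,|\beta|=k}\ell^\beta\,\|\partial^\beta g_j\|_{L_1(Q_1)}\le C\,2^{-(J-\alpha)}2^{-\alpha}=C\epsilon.$$

Let $\mathcal R$ collect these tiles over the $O(J^m)$ remaining terms. Summing the approximants proves (i).

**The local count.** For a given $j$, a ball of radius $2^{-\tau J}$ meets at most $C\prod_{v\in B}\max\{1,2^{-\tau J}/\ell_v\}\le C2^{E-r\tau J}$ tiles, where

$$E=\sum_{v\in B}\max\Big\{j_v+\frac{J-\alpha}{k},\ \tau J\Big\}\le\sum_{v\in B}\max\{j_v,\tau\alpha\}+(J-\alpha)\max\Big\{\frac rk,\ r\tau\Big\}\le\rho J.$$

The last step uses (6), $r/k\le\rho$ and $r\tau\le\rho$. Summing over $j$ proves (ii). □

### B.2 Proof of Theorem 3.2

**Lemma B.1.** *For a suitable $C_r\ge1$, the class $\mathcal H(D)$ has at most $e^{h(D)}$ action patterns on any $2T$ contexts.*

*Proof.* A policy is described by $W\le C_r(d+KD\log^rT)$ real parameters: the affine map, the $2r$ bounding hyperplanes of each $R_i$, and the polynomial coefficients. The memberships $A(x)\in R_i$ are determined by the signs of $4rDT$ polynomials of degree at most two in these parameters. Given the memberships, the actions are determined by the signs of at most $2TK^2$ polynomials of degree at most $\lceil\log T\rceil+1$. Apply Fact A.3 twice and use $K,D\le T$. □

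We may assume that $T$ exceeds a constant depending on $\mathcal S$ and $\rho$, and that $n_0<T$. Otherwise $R_T\le T$ suffices. Apply Proposition 3.1 with $\tau=0$ and $\epsilon=T^{-1/(\rho+2)}(\log T)^{(m+1)/\rho}$. Since boundedly many unit balls cover $Q$, we get $|\mathcal R|\le CD/\log T\le D$.

The policy $\tilde\pi(x)=\arg\max_a\tilde g_a(Lx+z_0)$ therefore lies in $\mathcal H(D)$. Its pointwise regret is at most $\sum_a|g_a-\tilde g_a|$. The density bound gives

$$\mathbb E\max_ag_a(Z_t)-V(\tilde\pi)\le CKM\epsilon\log^m(1/\epsilon).\tag{8}$$

Write $h=h(D)$. By Fact A.2, with probability $1-T^{-4}$ the net contains a policy of value at least $V(\tilde\pi)-Ch/n_0$. Fact A.1 then yields

$$\mathbb E[R_T]\le n_0+\frac{CTh}{n_0}+C\sqrt{KhT}+\widetilde O(KT\epsilon)=\widetilde O\Big(\sqrt{KT(d+KD)}+KT\epsilon\Big).$$

Substituting $D$ and $\epsilon$ proves the theorem. □

### B.3 Proof of Theorem 3.3

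**Lemma B.2 (A strict baseline).** *For every shape there are a polynomial $f_0$ and $c_1>0$ such that, on $\Omega$, we have $\frac13\le f_0\le\frac23$, $\partial_wf_0=0$ for rigid $w$, and $\partial_wf_0\ge c_1$ for non-rigid $w$.*

*Proof.* For a non-rigid $w$, choose $g\in\mathcal F(\mathcal S)$ with $\partial_wg\ne0$, and a point $z_*\in\Omega$ in the support of this measure. Convolve $g$ with a nonnegative mollifier of small support that is positive at the origin. Near $z_*$, the resulting smooth function $f$ satisfies all constraints, the rigid ones with equality. Also $\partial_wf(z_*)>0$.

Let $p_w$ be the Taylor polynomial of $f(z_*+\cdot)$ at the origin, of degree equal to the largest order of a constraint. For each constraint $w'$, the polynomial $\partial_{w'}p_w$ is a Taylor polynomial of $\partial_{w'}f(z_*+\cdot)$. It thus vanishes identically when $w'$ is rigid. At the origin it is nonnegative for all $w'$ and positive for $w'=w$.

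The sum $p=\sum_wp_w$ satisfies every non-rigid constraint strictly near the origin. Take $f_0(z)=\frac12+\eta_2\,p(\eta_1z)$ with $\eta_1,\eta_2>0$ small. □

**The bumps.** Let $B$ attain $b=b(j)$, and write $z=\sum_{u\in B}y_u(z)u$. If $v\in\mathcal V$ and $y_u(v)\ne0$, replacing $u$ by $v$ in $B$ gives a basis. Minimality of $B$ implies

$$y_u(v)\ne0\ \Longrightarrow\ j_u\le j_v.\tag{9}$$

Put $\epsilon=T^{-1/(b+2)}$ and $B_+=\{u\in B:j_u>0\}$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and define

$$\chi_{\mathbf k}(z)=\prod_{u\in B_+}\chi\big(\epsilon^{-j_u}y_u(z)-k_u\big),\qquad\mathbf k\in\mathbb Z^{B_+}.$$

The supports are disjoint, and each meets $Q$ in a set of volume at most $C\epsilon^b$. For large $T$ we also have $\int_Q\sum_{\mathbf k}\chi_{\mathbf k}\ge c_2>0$. Indeed, $Q$ contains a fixed box in the $y$-coordinates, and the sum is periodic in each $y_u$, $u\in B_+$, with period tending to zero.

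We have $\partial_v=\sum_uy_u(v)\,\partial/\partial y_u$. By (9), each application of $\partial_v$ to $\chi_{\mathbf k}$ costs a factor of at most $C\epsilon^{-j_v}$, and $\partial_v\chi_{\mathbf k}=0$ if $j_v=0$. Hence $\partial_w\chi_{\mathbf k}=0$ for inactive $w$, which includes all rigid $w$. For active $w$, feasibility gives $|\partial_w\chi_{\mathbf k}|\le C\epsilon^{-j(w)}\le C/\epsilon$.

For signs $\omega_{\mathbf k}\in\{-1,1\}$, set

$$g_1=f_0+c_0\epsilon\sum_{\mathbf k}\omega_{\mathbf k}\chi_{\mathbf k},\qquad g_2=\dots=g_K=f_0.$$

For a small constant $c_0>0$, these functions lie in $\mathcal F(\mathcal S)$ and take values in $[\frac14,\frac34]$. Let $Z_t$ be uniform on $Q$, let $X_t=(Z_t/\sqrt r,0)$, and use Bernoulli rewards.

**The testing argument.** Draw the signs independently and uniformly. Flipping $\omega_{\mathbf k}$ changes the means by at most $2c_0\epsilon$, and only on the support of $\chi_{\mathbf k}$. By the chain rule, the relative entropy between the two laws of the history is at most $Cc_0^2T\epsilon^{b+2}=Cc_0^2$. Decrease $c_0$ so that this is at most $1/2$. By Pinsker's inequality, any guess of $\omega_{\mathbf k}$ from the history is wrong with probability at least $1/4$.

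Condition on $Z_t=z$, which is independent of the signs and the past. If $\chi_{\mathbf k}(z)>0$, the decision whether to play arm 1 is such a guess, and an error costs $c_0\epsilon\chi_{\mathbf k}(z)$. The average regret is therefore at least $c_0c_2\epsilon T/4$, as required. □

For jointly convex rewards, use $j\equiv1/2$ and $f_0(z)=\frac13+\|z\|^2/(12r)$. The perturbation has Hessian of size $O(c_0)$, so $g_1$ is convex for small $c_0$. The matching upper bound follows from convexity in each coordinate. Concave rewards are handled by replacing $g$ with $1-g$.

## C DETAILS FOR AN UNKNOWN SHAPE

### C.1 Proof of Theorem 4.1

All constants in this subsection are absolute.

**Lemma C.1 (One stage).** *Let $4n\le T$. Fix an incumbent $\pi_0$ and a member $\pi$ of the product class. With probability $1-O(T^{-3})$, Algorithm 2 returns a policy $\pi_1$ with*

$$V(\pi_1)\ge\max\{V(\pi_0),\ V(\pi)-C\delta\log T\}.\tag{10}$$

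*The expected total reward of the stage is at least*

$$4nV(\pi_0)-C\log T\sqrt{Hn/N}-O(T^{-2}).\tag{11}$$

*Proof.* If $\delta>1$, the stage plays and returns $\pi_0$, and both claims are trivial. Assume $\delta\le1$. Since $1/\delta\le n$, Step 2 supplies all the sites.

Condition on Step 1. Let $p_c$ be the probability of cell $c$, and ignore cells with $p_c=0$. Write $V_c$ for the value conditional on that cell, and define the gains

$$G_c=\max_{\pi'\in\mathcal E}V_c(\pi')-V_c(\pi_0)\in[0,1],\qquad G=\sum_cp_cG_c.$$

In each cell, replace the member of $\mathcal H$ used by $\pi$ with its representative in the net. The resulting policy lies in the product class and agrees with $\pi$ on the contexts of Step 1. That class has at most $e^{Nh}$ patterns. By Fact A.2, with probability $1-T^{-4}$ over Step 1,

$$V(\pi_0)+G\ge V(\pi)-CNh/n\ge V(\pi)-C\delta.\tag{12}$$

*The good event.* Given the sequence of cells in a step, the observations within each cell are i.i.d. from its conditional law. At most $n$ cells are visited. Thus, with probability $1-O(T^{-3})$, Fact A.1 holds for all runs of `EXP` and all pilot averages of $\pi_0$. By a Chernoff bound, we may also assume that every cell with $np_c\ge8H$ receives at least $np_c/2$ visits in each of Steps 3 and 4. There are at most $n$ such cells, and each count fails with probability at most $e^{-H}\le T^{-4}$.

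On this event, the difference of averages at a completed site $k$ is within $2\sqrt{H/t_k}\le2k\delta$ of $G_{c_k}$.

*A small gain does not trigger a rollout.* Success of site $k$ implies $G_{c_k}\ge k\delta$. The latter events are independent, and their probabilities sum to at most $G/\delta$. If $G<\delta$, the probability that at least $\Lambda$ of them occur is at most $1/\Lambda!\le T^{-4}$.

*A large gain does.* Call site $k$ *promising* if

$$(Np_{c_k})^{-1/2}\le k\le G_{c_k}/(5\delta).$$

The left inequality gives $np_{c_k}\ge n/(Nk^2)=8H/(k\delta)^2\ge\max\{8H,4t_k\}$, where we used $k\delta\le1$. On the good event, a promising site is therefore completed, and it succeeds by the right inequality.

The sites are promising independently of one another. Any positive integer $k\le G_c/(5\delta)$ indexes a site, so the expected number of promising sites is at least

$$\sum_cp_c\Big(\frac{G_c}{5\delta}-\frac1{\sqrt{Np_c}}-1\Big)\ge\frac G{5\delta}-2.$$

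Here we used $\sum_c\sqrt{p_c}\le\sqrt N$. If $G\ge20\Lambda\delta$, this mean is at least $2\Lambda$. Fewer than $\Lambda$ sites are then promising with probability at most $e^{-\Lambda/4}\le T^{-4}$.

*The returned policy.* After a rollout, $V_c(\pi_1)$ is within $\sqrt{8H/(np_c)}$ of $V_c(\pi_0)+G_c$. This follows from the good event if $np_c\ge8H$, and is trivial otherwise. Summing over cells gives

$$V(\pi_1)\ge V(\pi_0)+G-\sqrt{8HN/n}=V(\pi_0)+G-\delta.$$

Outside the failure events, a rollout implies $G\ge\delta$, so $V(\pi_1)\ge V(\pi_0)$. The absence of a rollout implies $G<20\Lambda\delta$ and $\pi_1=\pi_0$. In both cases (12) gives (10).

*The reward collected.* Steps 1 and 2 play $\pi_0$. In Step 3, $\pi_0$ is one of the experts. By Fact A.1, a cell first listed at site $k$ therefore loses at most $\sqrt{Ht_k}\le2H/(k\delta)$ relative to $\pi_0$. The sum over $k$ is at most $CH\delta^{-1}\log T\le C\log T\sqrt{Hn/N}$.

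If $G<\delta$, a rollout has probability $O(T^{-3})$. If $G\ge\delta$, let $n_c$ count the visits to $c$ in Step 4. That step uses fresh rounds, so the expected reward of a rollout is at least

$$\mathbb E\sum_c\Big\{n_c\big(V_c(\pi_0)+G_c\big)-\sqrt{Hn_c}\Big\}\ge nV(\pi_0)+nG-\sqrt{HNn}\ge nV(\pi_0),$$

up to the failure events. Those events cost $O(T^{-2})$ in total. This proves (11). □

We now prove the theorem. It is trivial if $T<8I$. Otherwise the largest block length $n_*$ satisfies $T/(16I)\le n_*\le T/(8I)$, and the epochs use at most $8In_*\le T$ rounds.

Apply Lemma C.1 to each stage conditionally on the past. With probability $1-O(T^{-2})$, the value of the incumbent never decreases, and after epoch $n$ it is at least $V(\pi)-C\log T\sqrt{KN_ih_i/n}$. By (11), an epoch $n\ge2$ thus has expected regret against $\pi$ of at most

$$CI\log T\,\sqrt{Kn}\,\Big(\sqrt{N_ih_i}+\max_l\sqrt{h_l/N_l}\Big).$$

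These bounds grow geometrically in the epoch number, and $I\sqrt{n_*}\le\sqrt{IT}$. The first epoch costs at most $4I\le4\sqrt{IT}$. The rounds after the last epoch cost at most $CT\log T\sqrt{KN_ih_i/n_*}$. Adding these terms proves the theorem. □

### C.2 Proof of Theorem 4.2

We may assume that $T$ exceeds a constant. Put

$$\tau=\frac{\rho-1}{3r},\qquad\epsilon_0=T^{-1/(\rho+2)},\qquad\epsilon=\epsilon_0\log^{m+1}T.$$

Since $T^{-1/(3r)}\le\epsilon_0^\tau\le1$, Algorithm 3 has a model with $\epsilon_0^\tau\le\sigma<2\epsilon_0^\tau$. For this model,

$$\sigma^{-r}\asymp T^{\frac{\rho+1}{\rho+2}-\frac23},\qquad D\asymp T^{1/3}\sigma^{-r}\asymp\epsilon_0^{-\rho+r\tau}.\tag{13}$$

**Cells have small images.** By Markov's inequality, $\|\widehat U^\top\widehat U-P_L\|_{\rm op}\le\sigma$ except with probability $C_{\rm sub}T^{-2/3}\sigma^{-2}$. Since $r\ge2$, this probability is at most $C_{\rm sub}T^{-1/3}$. The initial rounds and this failure event together cost $O((1+C_{\rm sub})T^{2/3})$.

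Condition on an estimate satisfying the bound. For $x,x'$ in the same cell,

$$\|L(x-x')\|\le C_L\|P_L(x-x')\|\le C_L\big(\|\widehat U(x-x')\|+2\sigma\big)\le C_L(\sqrt r+2)\sigma.$$

The image of each cell under $x\mapsto Lx+z_0$ is therefore covered by boundedly many balls of radius $\epsilon^\tau$.

**The product class contains a good policy.** Apply Proposition 3.1 with $(\rho,\tau,\epsilon)$, and define $\tilde\pi$ as in Appendix B.2. Since $\rho-r\tau=(2\rho+1)/3\ge1$, the image of a cell meets at most

$$C\epsilon^{-\rho+r\tau}\log^mT\le C\epsilon_0^{-\rho+r\tau}/\log T\le D$$

members of $\mathcal R$. On each cell, $\tilde\pi$ therefore agrees with a member of $\mathcal H(D)$, so it lies in the product class. By (8), always playing $\tilde\pi$ has regret $\widetilde O(KT^{(\rho+1)/(\rho+2)})$.

**Competing with that policy.** There are $I=O(\log T)$ models, and each has $h/N=\widetilde O(d+KT^{1/3})$. By Theorem 4.1, the regret against $\tilde\pi$ is

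$$\widetilde O\Big(\sqrt{KT\sigma^{-r}(d+KT^{1/3}\sigma^{-r})}+\sqrt{KT(d+KT^{1/3})}\Big)=\widetilde O\Big(KT^{2/3}\sigma^{-r}+\sqrt{Kd}\,T^{2/3}\Big),$$

where we used $1\le\sigma^{-r}\le T^{1/3}$. Substituting (13) completes the proof. □
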